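\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of the Threshold Theorems\\ for a Continuous-Time Bi-Virus Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the threshold theorems of Liu et al.\ for two competing viruses on
strongly connected directed graphs with nonnegative healing rates. On the physical state space,
the healthy state is the only equilibrium exactly when neither virus is above its threshold,
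and it is then globally asymptotically stable. When exactly one virus is above its threshold,
there is a unique epidemic state; it is stable and attracts every initial state containing that
virus. The proof applies the usual uniqueness argument for equilibria to an entire limit set.
Existence, uniqueness, convergence, and stability then follow together.
\end{abstract}

\section{Introduction}

A basic question about an epidemic on a network is whether it dies out or becomes endemic.
For one virus in the susceptible-infected-susceptible (SIS) model, Lajmanovich and Yorke
\cite{LY} showed that the sign of a single eigenvalue decides the matter. Their theorem has been
revisited with Lyapunov functions and Metzler matrices \cite{Fall,Khanafer}, with monotone
iteration \cite{Mei}, and within the theory of cooperative sublinear systems \cite{ZJ}.

Two competing SIS viruses on a network were considered in \cite{Prakash}. In \cite{Liu16}, and
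in its journal version \cite{Liu19}, Liu et al.\ allow directed graphs, heterogeneous rates, and
zero healing rates. Their main stability results determine the global behavior whenever at most
one virus is above its threshold. The proof in \cite{Liu16} uses diagonal Lyapunov functions for
extinction, Brouwer's theorem for existence of the epidemic state, a ratio argument for its
uniqueness, and a nonsmooth Lyapunov function for its stability. A vanishing-perturbation
argument, which is only sketched there, then passes from one virus to two. In \cite{Doshi,Ye},
the model with positive healing rates is studied as a monotone system. These papers also reach
the case of two viruses above threshold, but they take the single-virus theorem as an input.

In this paper we prove Theorems 1--4 of \cite{Liu16} under their original hypotheses: strongly
connected spreading graphs, nonnegative healing rates, and states in the physical domain.
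The proof rests on one observation. Where a coordinate is largest or smallest on a limit set,
its time derivative vanishes, so the corresponding equilibrium equation holds there. The ratio
argument for uniqueness needs only one such equation at each of two points. It therefore shows
that the whole limit set is a single point.

This removes several steps from the proofs above. The epidemic state is not constructed
beforehand, and its stability needs no Lyapunov function or linearization. No comparison theorem
for cooperative systems is used. There is no perturbation step, because the weaker virus is
exactly zero on the limit set. The single-virus theorem is obtained along the way, and neither
the critical eigenvalue $0$ nor zero healing rates form a separate case. Beyond basic facts about
differential equations, we quote only the Perron--Frobenius theorem.

The ingredients have a history. The ratio argument goes back to Krasnosel'skii \cite{Kras} and
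appears for this model in \cite{Mei,Liu16}. Extremal ratios, and the use of a left eigenvector
to keep solutions away from zero, are found in \cite{LY}. Limit sets of sets are standard
\cite{Hale}. Evaluating an equation at asymptotic extrema is the idea of the fluctuation method
\cite{HHG}, and related ratio arguments underlie limit set trichotomies \cite{KN} and
Liouville theorems \cite{BHR}. Our contribution is to combine these ideas into one short
argument. The model is recalled in Section~\ref{model}, and the theorems are proved in
Section~\ref{equilibria}.

\subsection{Notation}

Let $[n]=\{1,\ldots,n\}$. A prime denotes transposition, and $\0$ and $\1$ are the vectors of
zeros and of ones. Inequalities $a\ge b$ are entrywise, and $a\gg b$ means that every entry
satisfies the strict inequality. The spectral abscissa of a square matrix $M$, that is, the
maximum real part of an eigenvalue, is written $s(M)$.

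\subsection{Preliminaries}

Let $n>1$, let $B\in\R^{n\times n}$ be nonnegative and irreducible, and let $D$ be diagonal.
The Perron--Frobenius theorem \cite[Theorem 2.7]{Varga}, applied to $-D+B$ shifted by a large
multiple of the identity and to its transpose, gives vectors $v,w\gg\0$ with
\begin{equation}\label{PF}
(-D+B)v=sv,\qquad w'(-D+B)=sw',\qquad s=s(-D+B).
\end{equation}
Since $B$ has no zero row, $x\gg\0$ implies $Bx\gg\0$.

Next, let $f$ be a smooth vector field on $\R^N$ with local flow $\phi_t$, and let $\mathcal X$
be a compact, forward invariant set.

\begin{definition}\label{stable}
An equilibrium $e$ is \emph{asymptotically stable with domain of attraction} $\mathcal E$, where
$e\in\mathcal E\subset\mathcal X$, if every solution starting in $\mathcal E$ converges to $e$
and, for each $\varepsilon>0$, all solutions starting in $\mathcal E$ sufficiently near $e$ stay
within $\varepsilon$ of $e$ for all $t\ge0$.
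\end{definition}

The \emph{limit set} of a nonempty set $\K\subset\mathcal X$ is
\begin{equation}\label{omega}
\omega(\K)=\bigcap_{T\ge0}\overline{\{\phi_t(p) : t\ge T,\ p\in\K\}}.
\end{equation}
It consists of all limits of sequences $\phi_{t_m}(p_m)$ with $p_m\in\K$ and $t_m\to\infty$.
As a nested intersection of nonempty compact sets, it is nonempty and compact.

\begin{lemma}\label{limit}
Let $\K\subset\mathcal X$ be nonempty.
\begin{enumerate}
\item[(i)] The distance from $\phi_t(p)$ to $\omega(\K)$ tends to $0$ as $t\to\infty$,
uniformly in $p\in\K$.
\item[(ii)] If the $j$th coordinate attains its maximum or minimum over $\omega(\K)$ at $p$,
then $f_j(p)=0$.
\item[(iii)] If $\omega(\K)=\{e\}$, then $e$ is an equilibrium. If also $e\in\K$, then $e$ is
asymptotically stable with domain of attraction $\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By compactness, each open neighborhood of $\omega(\K)$ contains one of the nested sets in
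\eqref{omega}.

(ii) Write $p=\lim_m\phi_{t_m}(p_m)$ as above. For small $t$ of either sign, continuity of the
flow gives $\phi_t(p)=\lim_m\phi_{t_m+t}(p_m)\in\omega(\K)$. Hence the $j$th coordinate of
$\phi_t(p)$ has a local extremum at $t=0$, where its derivative is $f_j(p)$.

(iii) Part (ii) gives $f(e)=\0$, and part (i) gives convergence. Given $\varepsilon>0$, part (i)
also provides a time $T$ after which all solutions from $\K$ stay within $\varepsilon$ of $e$.
By continuous dependence, those starting sufficiently near $e$ do so on $[0,T]$ as well.
\end{proof}

\section{The Bi-Virus Model}\label{model}

There are $n>1$ groups. Let $x_i^k$ be the fraction of group $i$ carrying virus $k\in\{1,2\}$,
and let $h_i=1-x_i^1-x_i^2$ be its healthy fraction. The model of \cite{Liu16} is
\begin{equation}\label{sys}
\dot x_i^k=-\delta_i^kx_i^k+h_i\,(B^kx^k)_i,\qquad i\in[n],\quad k\in\{1,2\},
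\end{equation}
where $B^k=[\beta_{ij}^k]$ is the matrix of infection rates and
$D^k={\rm diag}(\delta^k_1,\ldots,\delta^k_n)$ is the matrix of healing rates.

\begin{assumption}\label{para}
For $k=1,2$, the matrices $D^k$ and $B^k$ are nonnegative, and $B^k$ is irreducible.
\end{assumption}

We write $s_k=s(-D^k+B^k)$ and say that virus $k$ is \emph{above its threshold} if $s_k>0$.
As in \cite{Liu16}, all states and equilibria are taken in the physical domain
\[
\D=\{(x^1,x^2) : x^1\ge\0,\ x^2\ge\0,\ x^1+x^2\le\1\}.
\]
Each face $\{x^k=\0\}$ is invariant, by uniqueness of solutions.

\begin{lemma}\label{box}
Under Assumption~\ref{para}, the set $\D$ is forward invariant, and there is a constant $c>0$
such that every solution in $\D$ satisfies $x^k(t)\ge e^{-ct}x^k(0)$ for $t\ge0$.
\end{lemma}

\begin{proof}
Let $c=\max_i\sum_k(\delta_i^k+\sum_j\beta_{ij}^k)$. At every point of $\D$, we have
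$\dot x_i^k\ge-cx_i^k$ and $\dot h_i\ge-ch_i$. An Euler step of length at most $1/c$ therefore
maps $\D$ into itself. The Euler polygons remain in the compact convex set $\D$, and so does
their limit, which is the solution. Integrating $\dot x_i^k\ge-cx_i^k$ gives the bound.
\end{proof}

We may thus apply Lemma~\ref{limit} with $\mathcal X=\D$.

\section{Equilibria and Their Stability}\label{equilibria}

The equilibrium $(\0,\0)$ is the \emph{healthy state}, and any other equilibrium is an
\emph{epidemic state}. We start with the case in which both viruses die out.

\begin{theorem}\label{healthy}
Let Assumption~\ref{para} hold, with $s_1\le0$ and $s_2\le0$. Then the healthy state is
asymptotically stable with domain of attraction $\D$, and \eqref{sys} has no other equilibrium
in $\D$.
\end{theorem}

The proof treats each virus separately, by means of the next proposition.

\begin{proposition}\label{below}
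Let Assumption~\ref{para} hold. If $s_k\le0$, then $x^k=\0$ on $\omega(\K)$ for every nonempty
$\K\subset\D$.
\end{proposition}

\begin{proof}
Drop the superscript $k$. By \eqref{PF}, there is $v\gg\0$ with $Bv\le Dv$. Let $\kappa\ge0$ be
the maximum of $x_i/v_i$ over all points of $\omega(\K)$ and all $i\in[n]$, and fix a point and
an index attaining it. There $x\le\kappa v$, and the coordinate $x_i=\kappa v_i$ is maximal over
$\omega(\K)$. Since $0\le h_i\le1-x_i$, Lemma~\ref{limit}(ii) gives
\[
0=-\delta_ix_i+h_i(Bx)_i\le-\kappa(Bv)_i+(1-x_i)\,\kappa(Bv)_i=-\kappa^2v_i(Bv)_i .
\]
As $v_i(Bv)_i>0$, this forces $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{healthy}]
Proposition~\ref{below} gives $\omega(\D)=\{(\0,\0)\}$, so Lemma~\ref{limit}(iii) applies.
Since every solution converges to the healthy state, there is no other equilibrium.
\end{proof}

The condition in Theorem~\ref{healthy} is sharp.

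\begin{theorem}\label{sharp}
Under Assumption~\ref{para}, the healthy state is the only equilibrium of \eqref{sys} in $\D$
if and only if $s_1\le0$ and $s_2\le0$.
\end{theorem}

This theorem and the two after it follow from one proposition.

\begin{proposition}\label{above}
Let Assumption~\ref{para} hold, with $s_1>0$. Let $\K\subset\D$ be a nonempty compact set such
that $x^1\ne\0$ at every point of $\K$ and $x^2=\0$ at every point of $\omega(\K)$. Then
$\omega(\K)$ is a single point $(\tilde x^1,\0)$, and $\tilde x^1\gg\0$.
\end{proposition}

\begin{proof}
Write $(x,y)$ for $(x^1,x^2)$, and drop the superscript $1$ from the parameters. By hypothesis,
$\omega(\K)=\Omega\times\{\0\}$ for a nonempty compact set $\Omega\subset[0,1]^n$.
Lemma~\ref{limit}(ii) says that
\begin{equation}\label{balance}
\delta_ix_i=(1-x_i)(Bx)_i\quad\text{whenever $x\in\Omega$ maximizes or minimizes the $i$th
coordinate on $\Omega$.}
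\end{equation}

\emph{Step 1: $\0\notin\Omega$.} Scale the left eigenvector in \eqref{PF} so that $w\ge\1$, and
choose $\varepsilon>0$ with $2\varepsilon\,w'B\le s_1w'$. By Lemma~\ref{limit}(i), there is a
time $T\ge0$ after which $y\le\varepsilon\1$ along all solutions from $\K$. Put $W=w'x$. If
$t\ge T$ and $W\le\varepsilon$, then $x\le\varepsilon\1$, and so
\[
\dot W=s_1w'x-\sum_{i=1}^nw_i(x_i+y_i)(Bx)_i\ge(s_1w'-2\varepsilon\,w'B)\,x\ge0 .
\]
Thus, after time $T$, the function $W$ cannot decrease while it is at most $\varepsilon$.
With Lemma~\ref{box}, this gives
\[
W(t)\ge\min\{\varepsilon,W(T)\}\ge\min\Big\{\varepsilon,\ e^{-cT}\min_{\K}W\Big\}>0,
\qquad t\ge T.
\]
The bound is the same for all solutions from $\K$, so it holds on $\Omega$.

\emph{Step 2: every $x\in\Omega$ satisfies $x\gg\0$.} If $x_i=0$, then $x$ minimizes the $i$th
coordinate, and \eqref{balance} gives $(Bx)_i=0$. Hence $x_j=0$ whenever $\beta_{ij}>0$.
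By irreducibility $x=\0$, contrary to Step 1.

\emph{Step 3: $\Omega$ is a single point.} By Step 2 and compactness, the maximum
\[
\kappa=\max\{x_i/z_i : x,z\in\Omega,\ i\in[n]\}
\]
is attained. Fix $x$, $z$, and $i$ attaining it. Then $x\le\kappa z$ and $x_i=\kappa z_i$.
Moreover, $x$ maximizes and $z$ minimizes the $i$th coordinate on $\Omega$, since otherwise the
ratio could be increased. Applying \eqref{balance} at both points,
\[
(1-x_i)(Bx)_i=\delta_ix_i=\kappa\,\delta_iz_i=(1-z_i)\,\kappa(Bz)_i\ge(1-z_i)(Bx)_i .
\]
Since $(Bx)_i>0$, we get $x_i\le z_i$, that is, $\kappa\le1$. So each point of $\Omega$ is
entrywise at most every other, and $\Omega$ is a single point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Sufficiency is part of Theorem~\ref{healthy}. For necessity, assume by symmetry that $s_1>0$.
The face $\{x^2=\0\}$ is invariant, so Proposition~\ref{above} applies to $\K=\{(\1,\0)\}$.
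By Lemma~\ref{limit}(iii), the resulting point $(\tilde x^1,\0)$ is an epidemic state.
\end{proof}

We come to the case of exactly one virus above its threshold. Let
$\D_0=\{(\0,x^2) : x^2\in[0,1]^n\}$ be the set of states without virus~1.

\begin{theorem}\label{epidemic}
Let Assumption~\ref{para} hold, with $s_1>0$ and $s_2\le0$. Then \eqref{sys} has exactly two
equilibria in $\D$. One is the healthy state, which is asymptotically stable with domain of
attraction $\D_0$. The other is an epidemic state $(\tilde x^1,\0)$ with $\tilde x^1\gg\0$,
which is asymptotically stable with domain of attraction $\D\setminus\D_0$.
\end{theorem}

In accordance with Definition~\ref{stable}, stability of the healthy state here concerns
perturbations within $\D_0$ only. The set $\D\setminus\D_0$ is open in $\D$, so the epidemic
state is stable under all small perturbations in $\D$.

\begin{proof}
Since $\D_0$ is closed and invariant, Proposition~\ref{below} gives $\omega(\D_0)=\{(\0,\0)\}$.
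Lemma~\ref{limit}(iii) proves the assertion about the healthy state.

For $0<r\le1$, let $\K_r=\{(x^1,x^2)\in\D : \1'x^1\ge r\}$. By Propositions~\ref{below}
and~\ref{above}, $\omega(\K_r)$ is a single point $(\tilde x^1,\0)$ with $\tilde x^1\gg\0$.
This point does not depend on $r$, because $\omega(\K_1)\subset\omega(\K_r)$. The sets $\K_r$
increase to $\D\setminus\D_0$ as $r$ decreases to $0$, and for small $r$ they are neighborhoods
of $(\tilde x^1,\0)$ in $\D$. Lemma~\ref{limit}(iii) now proves the assertion about the epidemic
state. Every solution converges to one of these two equilibria, so there are no others.
\end{proof}

The same proposition also yields the result of \cite{Liu16} for two viruses above threshold.

\begin{theorem}\label{both}
Let Assumption~\ref{para} hold, with $s_1>0$ and $s_2>0$. Then \eqref{sys} has epidemic states
$(\tilde x^1,\0)$ and $(\0,\tilde x^2)$ with $\tilde x^1,\tilde x^2\gg\0$, and the healthy state
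is unstable.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{sharp}, applied to each virus, gives the two epidemic states.
For $0<r\le1$, Proposition~\ref{above} with $\K=\{(r\1,\0),(\1,\0)\}$ shows that the solution
from $(r\1,\0)$ converges to $(\tilde x^1,\0)$. Since $r$ can be arbitrarily small, the healthy
state is unstable.
\end{proof}

\section{Conclusion}

For irreducible infection matrices and nonnegative healing rates, we have derived the threshold
theorems of \cite{Liu16} by examining the points of a limit set at which a coordinate is
extremal. Restricting to the face $\{x^2=\0\}$ recovers the single-virus theorem of \cite{LY},
with zero healing rates allowed. The argument gives no rate of convergence, and it does not
determine the global behavior when both viruses are above threshold. The further results of
\cite{Liu16}, on homogeneous or identical viruses, sensitivity, and feedback control, are not
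treated here.

\begin{thebibliography}{99}

\bibitem{LY}
A.~Lajmanovich and J.~A. Yorke.
A deterministic model for gonorrhea in a nonhomogeneous population.
\emph{Mathematical Biosciences}, 28:221--236, 1976.

\bibitem{Fall}
A.~Fall, A.~Iggidr, G.~Sallet, and J.~J. Tewa.
Epidemiological models and Lyapunov functions.
\emph{Mathematical Modelling of Natural Phenomena}, 2(1), 2007.

\bibitem{Khanafer}
A.~Khanafer, T.~Ba\c sar, and B.~Gharesifard.
Stability of epidemic models over directed graphs: A positive systems approach.
\emph{Automatica}, 74:126--134, 2016.

\bibitem{Mei}
W.~Mei, S.~Mohagheghi, S.~Zampieri, and F.~Bullo.
On the dynamics of deterministic epidemic propagation over networks.
arXiv:1701.03137, 2017.

\bibitem{ZJ}
X.-Q. Zhao and Z.-J. Jing.
Global asymptotic behavior in some cooperative systems of functional differential equations.
\emph{Canadian Applied Mathematics Quarterly}, 4(4), 1996.

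\bibitem{Prakash}
B.~A. Prakash, A.~Beutel, R.~Rosenfeld, and C.~Faloutsos.
Winner takes all: Competing viruses or ideas on fair-play networks.
In \emph{Proceedings of the 21st International Conference on World Wide Web}, 2012.

\bibitem{Liu16}
J.~Liu, P.~E. Par\'e, A.~Nedi\'c, C.~Y. Tang, C.~L. Beck, and T.~Ba\c sar.
On the analysis of a continuous-time bi-virus model.
arXiv:1603.04098, 2016.

\bibitem{Liu19}
J.~Liu, P.~E. Par\'e, A.~Nedi\'c, C.~Y. Tang, C.~L. Beck, and T.~Ba\c sar.
Analysis and control of a continuous-time bi-virus model.
\emph{IEEE Transactions on Automatic Control}, 64(12), 2019. arXiv:1901.00765.

\bibitem{Doshi}
V.~Doshi, S.~Mallick, and D.~Y. Eun.
Competing epidemics on graphs -- global convergence and coexistence.
arXiv:2104.10872, 2021.

\bibitem{Ye}
M.~Ye, B.~D.~O. Anderson, and J.~Liu.
Convergence and equilibria analysis of a networked bivirus epidemic model.
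arXiv:2111.07507, 2021.

\bibitem{Kras}
M.~A. Krasnosel'skii.
\emph{Positive Solutions of Operator Equations}.
Noordhoff, 1964.

\bibitem{Hale}
J.~K. Hale.
\emph{Asymptotic Behavior of Dissipative Systems}.
American Mathematical Society, 1988.

\bibitem{HHG}
W.~M. Hirsch, H.~Hanisch, and J.-P. Gabriel.
Differential equation models of some parasitic infections: Methods for the study of asymptotic
behavior.
\emph{Communications on Pure and Applied Mathematics}, 38:733--753, 1985.

\bibitem{KN}
U.~Krause and R.~D. Nussbaum.
A limit set trichotomy for self-mappings of normal cones in Banach spaces.
\emph{Nonlinear Analysis}, 20(7):855--870, 1993.

\bibitem{BHR}
H.~Berestycki, F.~Hamel, and L.~Rossi.
Liouville-type results for semilinear elliptic equations in unbounded domains.
\emph{Annali di Matematica Pura ed Applicata}, 186:469--507, 2007.

\bibitem{Varga}
R.~S. Varga.
\emph{Matrix Iterative Analysis}.
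Springer, second edition, 2000.

\end{thebibliography}

\end{document}
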